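# Asynchronous Distributed Optimization with Heterogeneous Norms: An Exact Convergence Criterion and Its Undecidability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence of a distributed method under unbounded delays is usually certified by a block-maximum norm, and each agent may measure its own block in its own norm. This paper asks whether that freedom accounts for every convergent problem, and whether agents can tell when suitable norms exist. For block gradient descent on regularized convex quadratics, we show that convergence under all asynchronous schedules is equivalent to contraction in some heterogeneous block-maximum norm. For blocks of size at most $d$, restricting agents to weighted $p$-norms costs a factor of at most $\sqrt d$ in the contraction constant, and block diagonal dominance costs at most $d$. Both factors are sharp. We then show that convergence is undecidable, already for two agents in a fixed dimension, and also for a fixed team in which each agent has at most four variables. With one agent, or one variable per agent, it is decidable in polynomial time.

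## I. Introduction

Agents that optimize over an unreliable network must compute with information of unknown age. The totally asynchronous model [2] captures this by placing no bound on delays. Gradient descent can fail in this model on strongly convex problems, so one would like to know exactly when it succeeds.

For linear iterations with one variable per agent, the answer is classical. Chazan and Miranker [3] showed that an iteration matrix $M$ tolerates all delays if and only if $\rho(|M|)<1$, and the necessity was later strengthened in [4]. When agents update blocks of variables, the standard conditions are only sufficient. They include contraction in a block-maximum norm [5], [6] and forms of diagonal dominance, on which current totally asynchronous methods rely [7], [8]. An abstract converse in terms of ultrametrics is given in [9], but it does not produce norms.

Hochhaus and Hale [1] proposed that each agent choose its own regularization, weight and $p$-norm. Their assertion that arbitrary positive regularizations then give a contraction needs further hypotheses (see Example 1). Their norm nevertheless suggests a converse question. When the algorithm converges, can the agents always choose norms that prove it, and can they determine whether such norms exist?

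This paper answers both questions for quadratic costs. Theorem 1 shows that suitable norms exist whenever the algorithm converges, which extends the Chazan–Miranker criterion to blocks for these problems. Theorem 2 and Examples 2 and 3 determine the worst-case loss from using $p$-norms, a common norm, or block diagonal dominance. Theorem 3, the main result, shows that no algorithm decides whether suitable norms exist. Thus no computable refinement of diagonal dominance can be both necessary and sufficient, even for two agents.

Several tools come from earlier work. Our criterion uses a form of the $1$-radius of a family of matrices, and Lemma 1 adapts the usual construction of near-extremal norms for it [10], [11, Lemma 3.3]. Lemma 2 uses auxiliary matrix weights, as do the lower bounds in [12]. Kozyakin [13] ruled out semialgebraic stability criteria for desynchronized linear systems, and Blondel and Tsitsiklis [14] proved that boundedness of matrix products is undecidable. Our encoding of words follows Paterson [15]. From Kiefer [16] we take the idea of detecting a word by comparing a sum of absolute values with a computable number. There a witness raises the sum, whereas here it must lower it. Two further obstacles are specific to optimization: a Hessian is symmetric, so every encoded computation can also be traversed backward, and the whole computation must be divided between only two agents.

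Section II states the problem and Section III gives the update law. Section IV proves the criterion and compares it with existing tests, and Section V proves undecidability. Section VI gives examples and Section VII concludes.

## II. Regularized Quadratic Programs and Problem Statement

Consider $N$ agents indexed over $[N]:=\{1,\dots,N\}$. Agent $i$ has the state $x_i\in\mathbb R^{n_i}$, and we set $n:=\sum_i n_i$ and $d:=\max_i n_i$.

**Assumption 1.** The cost is $f(x)=\frac12x^TQx+r^Tx$ with $Q=Q^T\succeq0$. △

Agent $i$ chooses a regularization parameter $\alpha_i>0$, and the team minimizes
$$f_A(x):=f(x)+\tfrac12x^TAx,\qquad A:=\operatorname{diag}(\alpha_1I_{n_1},\dots,\alpha_NI_{n_N}).$$
The update law of [1] contains no projection, so we minimize over $\mathbb R^n$ and denote the minimizer by $\hat x_A$. For a stepsize $\gamma>0$, define
$$M:=I-\gamma(Q+A),$$
with blocks $M_{ij}\in\mathbb R^{n_i\times n_j}$. Every symmetric $M$ with $\|M\|_2<1$ arises in this way, by taking
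$$\gamma=1,\qquad A=\alpha I,\qquad Q=(1-\alpha)I-M\succ0,\qquad 0<\alpha<1-\|M\|_2. \tag{1}$$

**Problem 1.** Determine for which $Q$, $A$ and $\gamma$ the agents reach $\hat x_A$ under all asynchronous schedules, which norms certify this, and whether it can be decided from the data. ◊

## III. Block-Based Update Law

Agent $i$ stores a copy $x^i(k)$ of the full state and updates its own block at the times in a set $K^i$. Once it has heard from agent $j$, its copy of block $j$ is the value that agent $j$ held at some time $\tau^i_j(k)\le k$. The update times and transmissions together form a *schedule*.

**Assumption 2.** Each $K^i$ is infinite, and $\tau^i_j(k)\to\infty$ as $k\to\infty$ for all $i\ne j$. △

As in [1] and [2], the functions $\tau^i_j$ need not be monotone, so messages may arrive out of order. An agent's own block is never outdated.

**Algorithm 1.** From arbitrary initial copies $x^i(0)$, execute for all $i$ and $j\neq i$
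$$x^i_i(k+1)=\begin{cases}x^i_i(k)-\gamma\nabla_if_A(x^i(k))&k\in K^i\\ x^i_i(k)&k\notin K^i,\end{cases}$$
$$x^i_j(k+1)=\begin{cases}x^j_j(\tau^i_j(k+1))&\text{a message from $j$ arrives at time $k+1$}\\ x^i_j(k)&\text{otherwise.}\end{cases}$$
⋄

We say that Algorithm 1 *converges* if $x^i(k)\to\hat x_A$ for all $i$, all initial copies, and all schedules satisfying Assumption 2. In terms of the errors $e^i:=x^i-\hat x_A$, an update replaces $e^i_i$ by $\sum_jM_{ij}e^i_j$.

To count communication cycles, set $k_0=0$. Let $k_{c+1}$ be the first time from which every block stored by every agent results from an update made at time $k_c$ or later. These times are finite by Assumption 2. We write $c(k):=\max\{c:k_c\le k\}$.

## IV. An Exact Criterion for Convergence

We first identify the best contraction constant that heterogeneous norms can give. We then show that it governs convergence, and compare it with the constants given by simpler tests.

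### A. Heterogeneous Block-Maximum Norms

**Definition 1.** Given a norm $\|\cdot\|_{(i)}$ on each $\mathbb R^{n_i}$, let $\|x\|_{\max}:=\max_i\|x_i\|_{(i)}$, and let $\|M\|_{\max}$ be the induced matrix norm. △

The norms of [1] are those with $\|x_i\|_{(i)}=\|x_i\|_{p_i}/w_i$. Write $\|\cdot\|^*_{(i)}$ for the dual norms. Maximizing $\theta^T\sum_jM_{ij}x_j$ over each $x_j$ separately gives
$$\|M\|_{\max}=\max_{i}\max_{\theta\ne0}\frac{\sum_j\|M_{ij}^T\theta\|^*_{(j)}}{\|\theta\|^*_{(i)}}. \tag{2}$$

**Definition 2.** A *walk* of length $|\omega|=l$ from $i_0$ to $i_l$ is a sequence $\omega=(i_0,\dots,i_l)$ of agents. Its product is $M_\omega:=M_{i_0i_1}\cdots M_{i_{l-1}i_l}$, with $M_\omega=I$ if $l=0$. Set
$$S_l:=\sum_{|\omega|=l}\|M_\omega\|_2,\qquad \rho_\star(M):=\lim_{l\to\infty}S_l^{1/l}.$$
△

Since $S_{l+m}\le S_lS_m$, the limit exists and equals $\inf_{l\geq1}S_l^{1/l}$. Consequently
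$$\rho_\star(M)<1\iff\sum_lS_l<\infty. \tag{3}$$
Also $\|M\|_2\le\rho_\star(M)$, because $\|M\|_2^l=\|M^l\|_2\le S_l$.

**Lemma 1.** The infimum of $\|M\|_{\max}$ over all choices of the agents' norms is $\rho_\star(M)$.

*Proof:* Fix norms. Applying (2) $l$ times shows that the dual norms of $M_\omega^T\theta$, summed over walks of length $l$ from $i$, total at most $\|M\|_{\max}^l\|\theta\|^*_{(i)}$. Letting $\theta$ range over a basis gives $S_l\le C\|M\|^l_{\max}$ with $C$ independent of $l$. Hence $\rho_\star(M)\le\|M\|_{\max}$.

Conversely, for $q>\rho_\star(M)$ define the norms through their duals by
$$\|\theta\|^*_{(i)}:=\sum_{\omega\text{ from }i}q^{-|\omega|}\|M_\omega^T\theta\|_2 .$$
Splitting off the first step of each walk gives $\sum_j\|M_{ij}^T\theta\|^*_{(j)}=q(\|\theta\|^*_{(i)}-\|\theta\|_2)$. By (2), $\|M\|_{\max}\le q$. ∎

### B. Convergence and Convergence Rate

**Theorem 1.** The following are equivalent.

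1. Algorithm 1 converges.
2. The agents can choose norms with $\|M\|_{\max}<1$.
3. $\rho_\star(M)<1$.

In that case, for every $q\in(\rho_\star(M),1)$ there are norms for which
$$\|x^i(k)-\hat x_A\|_{\max}\le q^{c(k)}D_o,\qquad D_o:=\max_j\|x^j(0)-\hat x_A\|_{\max}.$$

*Proof:* Lemma 1 shows that 2 and 3 are equivalent. If $\|M\|_{\max}\le q<1$, no stored error ever exceeds $D_o$. If all stored errors are at most $q^cD_o$ from time $k_c$ on, then every update from that time on has error at most $q^{c+1}D_o$. Induction gives the rate, and hence 1.

It remains to construct a nonconvergent run when $\rho_\star(M)\ge1$. If $\|M\|_2\ge1$, the synchronous schedule fails because $M$ is symmetric. Assume therefore that $\|M\|_2<1$.

*An idealized iteration.* Let $\mathcal W_s$ be the set of concatenations of $s$ walks of the form $(i,\dots,i,j)$ with $j\ne i$, where $\mathcal W_0$ consists of the walks of length zero. Let $T_s:=\sum_{\omega\in\mathcal W_s}\|M_\omega\|_2$. These sums are finite because $\|M_{ii}\|_2<1$, and $T_{s+t}\le T_sT_t$. Every walk is a member of some $\mathcal W_s$ followed by a constant walk, so
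$$\infty=\sum_lS_l\le(1-\|M\|_2)^{-1}\sum_sT_s.$$
Submultiplicativity now forces $T_s\ge1$ for all $s$. There is therefore a constant $\Theta$ such that
$$\max_{t\le s}T_t\le\Theta T_s\quad\text{for infinitely many }s. \tag{4}$$
Take $\Theta=1$ if the sequence is unbounded, and $\Theta=\sup_sT_s$ otherwise.

We run $n$ initial conditions under one schedule, so that block errors become $n_i\times n$ matrices. For a tuple $V=(V_1,\dots,V_N)$ of nonempty bounded sets of such matrices, define
$$\Psi_i(V):=\Big\{\sum_{t\ge0}\sum_{j\ne i}M_{ii}^tM_{ij}v_{t,j}\ :\ v_{t,j}\in V_j\Big\}.$$
Then $\Psi^s_i(V)$ consists of the sums $\sum M_\omega v_\omega$ over the walks $\omega\in\mathcal W_s$ from $i$, where each $v_\omega$ is chosen freely from the set of the last agent of $\omega$. Let $\operatorname{dist}$ be the largest Hausdorff distance between corresponding sets, in the spectral norm. It follows that
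$$\operatorname{dist}(\Psi^sV,\Psi^sV')\le T_s\operatorname{dist}(V,V'). \tag{5}$$

Give every agent the initial error matrix $E=(I-M)^{-1}$, and let stage $0$ be one synchronous step. Let $V^0_i$ consist of the two values held by agent $i$, namely the $i$th block rows of $E$ and $ME$. Their difference is the $i$th block row of $E-ME=I$.

Place each $M_\omega$, $\omega\in\mathcal W_s$, in its block position in an $n\times n$ matrix. At one of the $n^2$ positions, the absolute values of the entries sum to at least $T_s/n^2$. Choosing the $v_\omega$ first to maximize and then to minimize that entry shows that some $\Psi^s_i(V^0)$ contains a matrix of norm at least $T_s/(2n^2)$.

*The schedule.* Put $\epsilon_s:=2^{-s}/(4n^2\Theta)$. Suppose that stage $s-1$ has produced finite sets $V^{s-1}_j$ of values held by the agents. In stage $s$, agent $i$ goes through a finite $\epsilon_s/2$-net of $\Psi_i(V^{s-1})$. For the net point given by $(v_{t,j})$, it makes $m$ updates, receiving the values $v_{t,j}$ for $t=m-1,\dots,0$ in turn. If its error beforehand is $v$, its error afterward is
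$$M_{ii}^mv+\sum_{t<m}\sum_{j\ne i}M_{ii}^tM_{ij}v_{t,j}.$$
For large $m$ this is within $\epsilon_s/2$ of the net point. Let $V_i^s$ be the set of these results, so that $\operatorname{dist}(V^s,\Psi V^{s-1})\le\epsilon_s$.

Each stage is finite and uses only messages from the preceding stage, so Assumption 2 holds. For $s$ as in (4), telescoping with (5) gives
$$\operatorname{dist}(V^s,\Psi^sV^0)\le\sum_{t=1}^sT_{s-t}\epsilon_t\le\frac{T_s}{4n^2}.$$
In infinitely many stages, some error matrix therefore has norm at least $1/(4n^2)$. At least one of the $n$ runs does not converge. ∎

For $N=1$ we have $\rho_\star(M)=\|M\|_2$. For $d=1$ we have $S_l=\mathbf 1^T|M|^l\mathbf 1$, so $\rho_\star(M)=\rho(|M|)$, as in [3]. In both cases the criterion reduces to testing positive definiteness, which takes polynomial time.

### C. The Cost of Restricting the Norms

The next lemma uses the symmetry of $M$ to bound sums over short walks by $\rho_\star(M)$.

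**Lemma 2.** Let $U,V\in\mathbb R^{n\times d}$ have block rows $U_i,V_i$. For every $l\ge1$,
$$\sum_{\omega=(i_0,\dots,i_l)}\|U_{i_0}^TM_\omega V_{i_l}\|_2\le\rho_\star(M)^l\,\|U\|_F\|V\|_F .$$

*Proof:* Choose $d\times d$ matrices $O_\omega$ with $\|O_\omega\|_2\le1$ and $\operatorname{tr}(U_{i_0}^TM_\omega V_{i_l}O_\omega)=\|U_{i_0}^TM_\omega V_{i_l}\|_2$. On $\mathbb R^{n\times d}$ with the Frobenius inner product, define
$$(\Phi X)_i:=\sum_{|\omega|=l,\ i_0=i}M_\omega X_{i_l}O_\omega.$$
The sum to be bounded is $\langle U,\Phi V\rangle$. Since $M_\omega^T$ is the product of the reversed walk, $\Phi^*$ has the same form as $\Phi$. Thus $(\Phi^*\Phi)^m$ has one term for each walk $\omega$ of length $2lm$, of norm at most $\|M_\omega\|_2$. Hence $\|\Phi\|^{2m}\le S_{2lm}$, and letting $m\to\infty$ gives $\|\Phi\|\le\rho_\star(M)^l$. ∎

Let $C_l$ be the $N\times N$ matrix whose $(i,j)$ entry is the sum of $\|M_\omega\|_2$ over walks of length $l$ from $i$ to $j$. The condition $\rho(C_1)<1$ is the optimally weighted form of the block diagonal dominance condition $\max_i\sum_j\|M_{ij}\|_2<1$ used in [7].

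**Theorem 2.**

1. For every $l\ge1$, $\ \rho_\star(M)^l\le\rho(C_l)\le d\,\rho_\star(M)^l$.
2. For every $q>\sqrt d\,\rho_\star(M)$, there are weights $w_i\ge1$ such that the norms $\|x_i\|_2/w_i$ give $\|M\|_{\max}\le q$.

*Proof:* Let $J_i:=[I_{n_i}\ \,0]\in\mathbb R^{n_i\times d}$. The first inequality in 1 follows from $S_{lm}\le\mathbf 1^TC_l^m\mathbf 1$. The matrix $C_l$ is symmetric and nonnegative, so $\rho(C_l)=v^TC_lv$ for a unit vector $v\ge0$. Lemma 2 with $U_i=V_i=v_iJ_i$ gives the second inequality.

For 2, take unit vectors $\theta_i\in\mathbb R^{n_i}$ and form the matrix $P^\theta$ with entries $\|M_{ij}^T\theta_i\|_2$. For $s,t\in\mathbb R^N_{\ge0}$, Lemma 2 with $l=1$, $U_i=[s_i\theta_i\ \,0]$ and $V_j=t_jJ_j$ gives
$$s^TP^\theta t\le\sqrt d\,\rho_\star(M)\|s\|_2\|t\|_2.$$
Hence $\|P^\theta\|_2\le\sqrt d\,\rho_\star(M)$.

For $w\ge0$ let $\phi(w)_i:=\max_{\theta_i}(P^\theta w)_i$. The rows are maximized independently, so $\phi(w)=P^\theta w$ for some $\theta$. Thus $w:=\sum_{m\ge0}q^{-m}\phi^m(\mathbf 1)$ converges, and $w\ge\mathbf 1$. The map $\phi$ is continuous, subadditive and positively homogeneous, so $\phi(w)\le qw$. By (2), this is the claim. ∎

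Section VI shows that both constants are sharp. Part 1 also approximates $\rho_\star(M)$ within a factor $d^{1/l}$, so convergence can be decided whenever $\rho_\star(M)\ne1$. We show next that this exception cannot be removed.

## V. Undecidability of Convergence

**Theorem 3.** There are an integer $n$ and two partitions of the $n$ coordinates, one into two blocks and one into blocks of size at most four, with the following property. For either partition, it is undecidable whether Algorithm 1 converges, given rational $Q\succ0$ and $A=\alpha I\succ0$ with $\gamma=1$. This remains true on inputs for which the synchronous iteration is promised to converge.

We first encode a word problem in a sum over the walks of a directed graph. We then realize that graph by a symmetric matrix, and finally compute the matrix's position relative to the threshold in Theorem 1.

### A. Encoding a Word Problem

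We use the following form of Post's correspondence problem.

> There are a finite alphabet $\Sigma$ and morphisms $g,h:\Sigma^*\to\{2,3\}^*$, mapping letters to nonempty words, such that it is undecidable, given a nonempty word $z$, whether some word $\sigma$ satisfies $g(\sigma)=h(\sigma)z$.

To obtain it, apply the reduction in [17, Section 8.5] to a universal Turing machine. Only the initial pair of words depends on the machine's input, and that pair is needed only once. This gives an equation $g(\sigma)=z\,h(\sigma)$ with $g$ and $h$ fixed. Now reverse all words and encode their symbols by binary words of equal length.

Call such a $\sigma$ a *solution*. For a word $t=t_1\cdots t_m$ over $\{2,3\}$, let $\nu(t):=\sum_jt_j7^{j-1}$. Put $\zeta:=\nu(z)7^{-|z|}$, and for nonempty $\sigma$ define
$$G(\sigma):=7^{|g(\sigma)|},\quad H(\sigma):=7^{|h(\sigma)|},\quad Y(\sigma):=\nu(g(\sigma))-\nu(h(\sigma)),\quad y:=Y-\zeta G .$$
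Then $-G-H<y<G$. Let $\mathcal U(\sigma)$ be the multiset of the integers from $-G-H-1$ to $G+1$, with each of $1$ and $-1$ replaced by an additional $0$. We write $t_+:=\max\{t,0\}$.

**Lemma 3.** If $|g(\sigma)|\ge|z|$, then
$$\sum_{u\in\mathcal U(\sigma)}(u-y)_+=\tfrac12(G+1-y)(G+2-y)-\begin{cases}1&\sigma\text{ is a solution}\\0&\text{otherwise.}\end{cases}$$

*Proof:* Here $y$ is an integer, so before the replacement the sum is $1+2+\dots+(G+1-y)$. The replacement adds $2(-y)_+-(1-y)_+-(-1-y)_+$. This is $-1$ at $y=0$ and vanishes at all other integers.

The equation $y=0$ says that $\nu(g(\sigma))=\nu(h(\sigma))+7^{|g(\sigma)|-|z|}\nu(z)$. In base $7$ the addition has no carries. An overlap between the digits of the two summands would give a digit of at least $4$, and a gap would give the digit $0$. So $y=0$ exactly when $g(\sigma)=h(\sigma)z$. ∎

**Lemma 4.** There is a finite directed graph $\Gamma$, independent of $z$ and without parallel arcs, having a source with no incoming arcs and a sink with no outgoing arcs, for which the following holds. From $z$ one can compute matrices $B_e\in\mathbb Q^{3\times3}$ for the arcs and vectors $s_{\rm in},s_{\rm out}\in\mathbb Q^3$ such that:

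1. The directed walks from source to sink correspond bijectively to the pairs $(\sigma,u)$ with $\sigma$ nonempty and $u\in\mathcal U(\sigma)$, counted with multiplicity. The walk of $(\sigma,u)$ has arcs $e_0,\dots,e_{|\sigma|}$, and $s_{\rm out}^TB_{e_{|\sigma|}}\cdots B_{e_0}s_{\rm in}=y(\sigma)-u$.
2. Some set $\mathcal C\subset\{s:s_1\ge(s_2^2+s_3^2)^{1/2}\}$ contains $s_{\rm in}$ and is mapped into itself by every $B_e$.

*Proof:* The multiset $\mathcal U(\sigma)$ is the union of six families of the form $-u=\kappa_0+\kappa_1H+\varepsilon j$ with $0\le j<W(\sigma)$. Their parameters $(\kappa_0,\kappa_1,\varepsilon,W)$ are
$$(-2,0,-1,G),\qquad(2,0,1,H),\qquad(2,1,1,G),\qquad\text{and three copies of }(0,0,0,1).$$
For each family, take vertices $(a,\delta)$ with $a\in\Sigma$ and integers $0\le\delta<W(a)$. Draw an arc for each ordered pair of vertices in the same family, including loops. Also draw arcs from the source to all these vertices, and from all of them to the sink.

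The matrices act on vectors $(\mathsf G,\mathsf H,\mathsf Z)$, starting from $(1,1,0)$. An arc entering $(a,\delta)$ produces
$$\big(G(a)\mathsf G,\ \ H(a)\mathsf H,\ \ \mathsf Z+\nu(g(a))\mathsf G-\nu(h(a))\mathsf H+\varepsilon\delta\mathsf W\big).$$
Here $\mathsf W$ is the coordinate corresponding to $W$, and the last term is absent when $W=1$. An arc leaving the source also adds $\kappa_0\mathsf G$ to the third coordinate. An arc entering the sink produces $(7\mathsf G,7\mathsf H,\mathsf Z-\zeta\mathsf G+\kappa_1\mathsf H)$.

Along $(a_1,\delta_1),\dots,(a_l,\delta_l)$, with $\sigma=a_1\cdots a_l$, the final third coordinate is $y+\kappa_0+\kappa_1H+\varepsilon j$, where $j=\sum_t\delta_tW(a_1\cdots a_{t-1})$. This mixed-radix expansion takes each value in $\{0,\dots,W(\sigma)-1\}$ once, which proves 1.

Every map multiplies $\mathsf G$ and $\mathsf H$ by at least $7$ and adds a linear combination of them to $\mathsf Z$. Let the integer $\kappa\ge1$ bound the absolute values of the coefficients of these combinations. Then every map preserves the set
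$$\{\mathsf G,\mathsf H\ge0,\ |\mathsf Z|\le\kappa(\mathsf G+\mathsf H)\}.$$
Passing to the coordinates $s=\big(\mathsf G+\mathsf H,\ (\mathsf G-\mathsf H)/2,\ \mathsf Z/(2\kappa)\big)$ gives 2. ∎

### B. A Symmetric Realization for Two Agents

We expand $\Gamma$ into a graph $\mathcal G$ whose nodes have color $1$ or $2$. Number the vertices of $\Gamma$ other than the source by $v=1,\dots,m$.

- Replace vertex $v$ by a directed path with $2v+2$ nodes of color $1$ followed by $2(m-v)+4$ nodes of color $2$.
- Replace the source by a directed path with two nodes of color $2$.
- Let each arc $e$ of $\Gamma$ join the last node of one path to the first node of the next. It keeps its matrix $B_e$, while edges inside a path carry $B_e=I_3$.
- Add a *hub* $o$ of color $1$. Join it to the first node $i_{\rm in}$ of the source path, to the last node $i_{\rm out}$ of the sink path, and to one new node $o'$ of color $2$.

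The hub has one coordinate and every other node has four. In the *fine partition* each node is an agent. In the *coarse partition* each color is an agent. Neither partition depends on $z$.

Choose an integer $\Lambda\ge2\max_e\|B_e\|_2$, so that $\Lambda\ge2$. With $\mathbf e:=(1,0,0)^T$, set
$$F_e:=\begin{pmatrix}B_e&\Lambda\mathbf e\\0&\Lambda^2\end{pmatrix},\qquad v_{\rm in}:=\begin{pmatrix}s_{\rm in}\\0\end{pmatrix},\qquad v_{\rm out}:=\begin{pmatrix}s_{\rm out}\\ \|s_{\rm out}\|_1\end{pmatrix}.$$
Let $\lambda>0$ and $\pi\in\mathbb Q^4$ be parameters to be chosen later. Define the symmetric matrix $M$ by
$$M_{ji}=\lambda F_e\ \text{ for each directed edge }e:i\to j,$$
$$M_{i_{\rm in}o}=\lambda v_{\rm in},\qquad M_{i_{\rm out}o}=\lambda v_{\rm out},\qquad M_{o'o}=\pi,$$
together with the transposed blocks. All other blocks are zero, so in the fine partition only walks along edges of $\mathcal G$ contribute. Such a walk may traverse an edge in either direction.

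An *excursion* is a walk of positive length in $\mathcal G$ from $o$ to $o$ with no intermediate visit to $o$. Its product is a scalar. Call it *forward* if it goes from $i_{\rm in}$ to $i_{\rm out}$ using all edges in their own direction, and *straight* if it or its reversal is forward. By Lemma 4, the forward excursions correspond to the pairs $(\sigma,u)$, and their products are
$$\lambda^{\ell(\sigma)}(y(\sigma)-u),\qquad\text{where }\ \ell(\sigma):=3+(|\sigma|+1)(2m+6)\ \text{ is their length.} \tag{6}$$
The fourth coordinate controls the sign of all the other excursions.

**Lemma 5.** Every excursion that is not straight has a nonnegative product.

*Proof:* Identify $\mathcal C$ with $\mathcal C\times\{0\}$, and let $\mathcal D:=\{(s,t)\in\mathbb R^3\times\mathbb R:t\ge\|s\|_2\}$. Then $v_{\rm in}\in\mathcal C$ and $v_{\rm out}\in\mathcal D$. Two vectors of $\mathcal C$ have a nonnegative inner product, and so do two vectors of $\mathcal D$. We have
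$$F_e(s,t)=(B_es+\Lambda t\mathbf e,\ \Lambda^2t),\qquad F_e^T(s,t)=(B_e^Ts,\ \Lambda s_1+\Lambda^2t).$$
Recall that $\|B_e\|_2\le\Lambda/2$, that $\Lambda\ge2$, and that $\|s\|_2\le\sqrt2s_1$ on $\mathcal C$. These bounds give
$$F_e\mathcal C\subset\mathcal C,\qquad F_e^T\mathcal C\subset\mathcal D,\qquad F_e\mathcal D\subset\mathcal D,\qquad F_e^T\mathcal D\subset\mathcal D. \tag{7}$$

The excursion through $o'$ has product $\|\pi\|_2^2$. For any other excursion, the product is obtained as follows, up to a power of $\lambda$. Start with $v_{\rm in}$ or $v_{\rm out}$, apply $F_e$ at each forward step and $F_e^T$ at each backward step, and take the inner product with $v_{\rm in}$ or $v_{\rm out}$.

If both ends are $v_{\rm out}$, this is an inner product within $\mathcal D$. The same holds, by (7), for an excursion from $v_{\rm in}$ to $v_{\rm out}$ with a backward step. The opposite direction follows by reversal.

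Suppose finally that both ends are $v_{\rm in}$. Cutting the excursion at a node expresses its product as the inner product of two images of $v_{\rm in}$, one along the first part and one along the reversed second part. If some backward step is immediately followed by a forward step, cut between them. Both images then lie in $\mathcal D$. Otherwise all forward steps precede all backward steps, and cutting at the turn puts both images in $\mathcal C$. ∎

The coloring ensures that straight excursions can still be recognized when nodes are merged into two agents.

**Lemma 6.** A walk in $\mathcal G$ with the same color sequence as a straight excursion is that excursion.

*Proof:* By reversal, assume the excursion is forward. Its color sequence is
$$1\ \ 2^2\ \ 1^{a_1}2^{b_1}\cdots1^{a_l}2^{b_l}\ \ 1,$$
where the run lengths $a_t,b_t$ are even and at least $4$, and $a_t+b_t=2m+6$.

The monochromatic components of $\mathcal G$ are $\{o\}$, $\{o'\}$, and paths with an even number of nodes. These paths can be entered and left only at their ends. A walk spends each run of even length in such a path. It takes an odd number of steps there, so it leaves at the end opposite to the one where it entered. In particular, the path has no more nodes than the run.

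The run $2^2$ must therefore cross the source path. It cannot cross backward, because the next run would then be spent in $\{o\}$. So the walk starts at $o$ and crosses the source path forward.

Inductively, the runs $1^{a_t}2^{b_t}$ cross the path of some vertex $v$ forward, with $2v+2\le a_t$ and $2(m-v)+4\le b_t$. Summing shows that both inequalities are equalities. This determines $v$ and leaves no room for backward steps. The last path crossed is that of the sink, from which the final step leads to $o$. ∎

### C. Proof of Theorem 3

Define
$$R:=\sum_{\text{excursions }\omega}|M_\omega|.$$
We will take $\lambda<1/(2n\Lambda^2)$. Since $\|F_e\|_2\le2\Lambda^2$, the products of the walks avoiding $o$ then have finite total norm, and $R$ is finite.

*Step 1: for either partition, Algorithm 1 converges if and only if $R<1$.* Let $Z_l$ be the sum of $|M_\omega|$ over the walks of length $l$ in $\mathcal G$ from $o$ to $o$. These walks split uniquely into excursions, so $\sum_lZ_l=\sum_{j\ge0}R^j$.

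By Lemma 6, two such walks with the same color sequence contain the same straight excursions at the same positions. By Lemma 5, their products cannot have opposite signs. The $(o,o)$ entry of a product in the coarse partition is the sum of these products over one color sequence, so no cancellation occurs in it. This proves the first inequality in
$$Z_l\le S_l^{\rm coarse}\le S_l^{\rm fine},$$
and the second is the triangle inequality.

If $R\ge1$, all three sequences have infinite sums. If $R<1$, split each walk that visits $o$ at its first and last visits. The initial pieces, middle pieces and final pieces each have finite total norm, so $\sum_lS_l^{\rm fine}<\infty$. Step 1 now follows from (3) and Theorem 1.

*Step 2: choice of $\lambda$ and $\pi$.* Let $M^\circ$ be $M$ with $o$ and $o'$ deleted, and let $\xi$ be the corresponding part of the hub's column. The signed products of all excursions sum to $\|\pi\|_2^2+\xi^T(I-M^\circ)^{-1}\xi$. Using $|t|=t+2(-t)_+$, Lemma 5 and (6), and counting both orientations of each straight excursion, we obtain
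$$R=\|\pi\|_2^2+\xi^T(I-M^\circ)^{-1}\xi+4\sum_\sigma\lambda^{\ell(\sigma)}\sum_{u\in\mathcal U(\sigma)}(u-y(\sigma))_+ .$$

Lemma 3 applies to all but the finitely many $\sigma$ with $|g(\sigma)|<|z|$. None of these is a solution, and their terms can be computed directly.

The quantity $P(\sigma):=\frac12(G+1-y)(G+2-y)$ is a quadratic polynomial in $(G,H,Y)$. Appending a letter to $\sigma$ acts linearly on $(G,H,Y)$, and hence on its monomials of degree at most two. Thus $\sum_{|\sigma|=l}P(\sigma)=a^TL^lb$ for a computable rational matrix $L$ and vectors $a,b$. Since $\ell(\sigma)$ is affine in $|\sigma|$, the sum $\sum_\sigma\lambda^{\ell(\sigma)}P(\sigma)$ is a matrix geometric series. For all $\lambda$ below a computable bound, it follows that
$$R=\|\pi\|_2^2+\bar R(\lambda)-4\sum_{\text{solutions }\sigma}\lambda^{\ell(\sigma)},$$
where $\bar R$ is a computable rational function over $\mathbb Q$ with $\bar R(0)=0$.

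Choose such a rational $\lambda$ with $\bar R(\lambda)<1$. By Lagrange's four-square theorem, we can find $\pi\in\mathbb Q^4$ with $\|\pi\|_2^2=1-\bar R(\lambda)$. Then $R<1$ if a solution exists, and $R=1$ otherwise.

*Step 3: in both cases $\|M\|_2<1$.* Suppose that $M$ has an eigenvalue $\mu$ with $|\mu|\ge1$. The matrix obtained by deleting $o$ has spectral norm below $1$, so the eigenvector is nonzero at $o$. Eliminating its other coordinates by a Neumann series gives
$$1=\sum_{\text{excursions }\omega}\mu^{-|\omega|}M_\omega .$$
For any $\sigma$, the largest and smallest $u\in\mathcal U(\sigma)$ give two excursions of equal length whose products (6) have strictly opposite signs. The right side is therefore strictly less than $R\le1$, a contradiction.

We can now search for a rational $\alpha$ satisfying (1) and compute $Q$ and $A$. The synchronous iteration converges by Step 3. By Steps 1 and 2, Algorithm 1 converges exactly when $g(\sigma)=h(\sigma)z$ has a solution. ∎

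Adding uncoupled agents extends the theorem to every fixed $N\ge2$. For the fine partition, a smaller stepsize does not help. The diagonal blocks of $M$ vanish, so (2) and Lemma 1 give
$$\rho_\star((1-\gamma)I+\gamma M)=1-\gamma+\gamma\rho_\star(M)\qquad\text{for }0<\gamma\le1.$$

## VI. Examples

**Example 1 (regularization alone is not enough).** This is the classical obstruction from [2, Section 6.3]. Take three scalar agents, $Q=\mathbf 1\mathbf 1^T+\frac14I$ and $A=\frac14I$. Then $\|M\|_2<1$ for $\gamma<4/7$, while
$$\rho_\star(M)=|1-\tfrac32\gamma|+2\gamma>1$$
for every $\gamma>0$. So a block-maximum norm cannot be bounded by the spectral norm as in [1, Lemma 1], and Algorithm 1 does not converge here.

**Example 2 ($p$-norms lose $\sqrt d$, and diagonal dominance loses $d$).** Let $\eta_1,\dots,\eta_d$ be an orthonormal basis of $\mathbb R^d$, with indices taken modulo $d$. For $N=d$ and $0<\mu<1$, set
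$$M_{ij}:=\mu\,\eta_{i+j}\eta_{i+j}^T. \tag{8}$$
This matrix is symmetric. A walk has a nonzero product only if $i_{t+2}=i_t$ for all $t$. Hence $S_l=d^2\mu^l$ for $l\geq1$, so $\rho_\star(M)=\mu$ and (1) applies. On the other hand, $\rho(C_1)=d\mu$.

Now let $d=4^m$, and take the $\eta_j$ to be the columns of $(\frac12\mathbf 1\mathbf 1^T-I_4)^{\otimes m}$. Their entries are $\pm d^{-1/2}$ and their sum is $\mathbf 1$. Given any $p_j\in[1,\infty]$ and $w_j>0$, choose $i$ to maximize $d^{1/p_i-1/2}/w_i$, and set $x_j=\eta_{i+j}$. Then
$$\|x\|_{\max}=\frac{d^{1/p_i-1/2}}{w_i},\qquad\frac{\|(Mx)_i\|_{p_i}}{w_i}=\frac{\mu\,d^{1/p_i}}{w_i}.$$
Every norm of the type used in [1] therefore has $\|M\|_{\max}\ge\sqrt d\,\rho_\star(M)$. For instance, with four agents, four variables each and $\mu=\frac12$, Algorithm 1 converges, but no choice of exponents and weights makes $M$ a contraction.

**Example 3 (a common norm of any shape loses $\sqrt d$).** Fix $d$ and $\epsilon>0$. By compactness, there are finitely many orthonormal bases such that each unit vector $\theta$ satisfies $\sum_j|\eta_j^T\theta|\ge(1-\epsilon)\sqrt d$ for one of them. Let $M$ be the direct sum of the corresponding matrices (8), so that $\rho_\star(M)=\mu$.

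Suppose the agents use $\|x_i\|/w_i$ for one common norm $\|\cdot\|$. Let $\theta$ minimize its dual norm on the Euclidean unit sphere. In a summand whose basis suits $\theta$, let $i$ be the agent of least weight. Then (2) gives
$$\|M\|_{\max}\ge\frac{\mu\sum_jw_j\,|\eta_{i+j}^T\theta|\,\|\eta_{i+j}\|^*}{w_i\|\theta\|^*}\ge(1-\epsilon)\sqrt d\,\rho_\star(M).$$
Thus Theorem 1 requires the norms themselves to differ between agents, and not only their weights.

## VII. Conclusion

For regularized quadratic programs, heterogeneous block-maximum norms certify every case in which block gradient descent converges under total asynchrony. Weighted $p$-norms come within a sharp factor $\sqrt d$ of the best contraction constant. That constant can be approximated to any accuracy, but whether it is below one is undecidable, even for two agents. Decidability remains open when the largest block has size two or three. It also remains open whether the criterion changes when messages must arrive in order, since the schedule constructed for Theorem 1 reorders them.

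## References

[1] S. Hochhaus and M. T. Hale, "Asynchronous distributed optimization with heterogeneous regularizations and normalizations," arXiv:1803.08076, 2018.

[2] D. P. Bertsekas and J. N. Tsitsiklis, *Parallel and Distributed Computation: Numerical Methods*. Prentice-Hall, 1989.

[3] D. Chazan and W. Miranker, "Chaotic relaxation," *Linear Algebra and its Applications*, vol. 2, 1969.

[4] Y. Su, A. Bhaya, E. Kaszkurewicz, and V. S. Kozyakin, "Further results on convergence of asynchronous linear iterations," *Linear Algebra and its Applications*, vol. 281, 1998.

[5] M. N. El Tarazi, "Some convergence results for asynchronous algorithms," *Numerische Mathematik*, vol. 39, 1982.

[6] A. Frommer and D. B. Szyld, "On asynchronous iterations," *Journal of Computational and Applied Mathematics*, vol. 123, 2000.

[7] M. Ubl and M. T. Hale, "Totally asynchronous large-scale quadratic programming: Regularization, convergence rates, and parameter selection," arXiv:2006.09144, 2020.

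[8] E. Pond, Y. Zhao, and M. Hale, "A distributed asynchronous generalized momentum algorithm without delay bounds," arXiv:2508.08218, 2025.

[9] A. J. T. Gurney, "Asynchronous iterations in ultrametric spaces," arXiv:1701.07434, 2017.

[10] V. Yu. Protasov, "The generalized joint spectral radius. A geometric approach," *Izvestiya: Mathematics*, vol. 61, 1997.

[11] I. D. Morris, "An inequality for the matrix pressure function and applications," arXiv:1507.00642, 2015.

[12] M. Ogura, V. M. Preciado, and R. M. Jungers, "Efficient method for computing lower bounds on the $p$-radius of switched linear systems," *Systems & Control Letters*, vol. 94, 2016.

[13] V. S. Kozyakin, "Algebraic unsolvability of problem of absolute stability of desynchronized systems," *Automation and Remote Control*, vol. 51, 1990.

[14] V. D. Blondel and J. N. Tsitsiklis, "The boundedness of all products of a pair of matrices is undecidable," *Systems & Control Letters*, vol. 41, 2000.

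[15] M. S. Paterson, "Unsolvability in $3\times3$ matrices," *Studies in Applied Mathematics*, vol. 49, 1970.

[16] S. Kiefer, "On computing the total variation distance of hidden Markov models," in *Proceedings of ICALP*, 2018, arXiv:1804.06170.

[17] J. E. Hopcroft and J. D. Ullman, *Introduction to Automata Theory, Languages, and Computation*. Addison-Wesley, 1979.
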